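# Lipschitz Identified Sets under Relaxations of IV Exclusion and Exogeneity, without Compactness or Interior Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diegert, Masten, and Poirier (2026) index violations of instrument exclusion and exogeneity by a scalar sensitivity parameter. For a binary treatment and instrument, they show that the identified set is continuous in this parameter, provided it has nonempty interior and, with continuous outcomes, the densities lie in a compact class. This paper removes both conditions and strengthens the conclusion. For each of their three sensitivity models, any outcome space, and any finitely supported treatment and instrument, the identified set is Lipschitz in total variation over the whole non-falsified range, including the falsification point. With a binary instrument, we also obtain continuity for their entire class of models when the outcome is binary or the observed densities are positive. For two leading models, we solve their infinite-dimensional linear programs in closed form. Finally, we prove that their sieve approximation converges, find its limit, and give a rate.

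**JEL classification:** C14, C21, C26, C61

**Keywords:** Instrumental Variables, Sensitivity Analysis, Partial Identification, Falsification, Error Bounds

## 1 Introduction

Researchers who doubt that an instrumental variable (IV) is excluded and exogenous can report how their bounds change as these assumptions are relaxed. Diegert, Masten, and Poirier (2026), henceforth DMP, provide a framework for doing so that allows heterogeneous treatment effects and needs no first stage monotonicity. Their main theorems characterize the identified set for the potential outcome distributions. They also show that it is nonempty from some *falsification point* onward, and that it is continuous in the sensitivity parameter.

These theorems have three limitations. First, continuity is proved under the hypothesis that the identified set has nonempty interior. With continuous outcomes that set is compact, so its interior in the ambient normed space is always empty. The hypothesis can hold only if interior is understood relative to the class of densities, and DMP give no sufficient condition for this. Second, the theorems require a binary treatment and instrument, and either a binary outcome or a compact class of densities. The sieve program DMP use for computation does not impose such a class. Third, they give no modulus of continuity, so they do not limit how far the bounds can move between two points of a sensitivity plot.

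Our main result, Theorem 1, addresses all three. It allows any outcome space and any finitely supported treatment and instrument, and it uses no smoothness, compactness, or interior condition. The falsification point is attained for every model in DMP's class of pointwise linear restrictions. For a subclass that we call regular, which contains the marginal sensitivity model and $c$-dependence, the identified set is Lipschitz in the sensitivity parameter all the way to the falsification point. Under their supremum distance model it is Lipschitz in the distance bound. The constants do not depend on the outcome space. An example shows that the identified set can jump when regularity fails.

More can be said with a binary instrument. There the interior hypothesis in DMP's binary outcome theorem can simply be deleted. For general outcomes with positive observed densities, continuity holds without regularity. We also give an explicit falsification criterion, and closed-form sharp bounds on distribution functions and on average and quantile treatment effects.

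We then return to compact density classes. For DMP's three models, we prove continuity in the supremum norm under primitive conditions, and we show by example that some condition is needed. Lastly, we prove that DMP's Bernstein sieve converges, which they anticipated but did not establish. Its limit is the bound *without* the compact class, which is the object studied in Theorem 1.

Section 2 presents the model and the main theorem. Section 3 studies binary instruments, and Section 4 studies smooth densities and computation. Proofs are in the appendix.

### Related Literature

The closest work is DMP, which grew out of the working paper version of Masten and Poirier (2021). The model, the class of relaxations, and the representation of the identified set as an intersection are theirs. Their three examples adapt Tan (2006), Masten and Poirier (2018), and Kline and Santos (2013). Ramsahai (2012) earlier computed bounds under relaxed IV assumptions when all variables are binary.

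For a valid instrument, bounds and testable implications are due to Manski (1990, 2003), Pearl (1995), Balke and Pearl (1997), and Kitagawa (2021). Our falsification criterion extends the envelope condition of Manski and Kitagawa to imperfect instruments. Our extremal densities have a threshold form, as do those of Masten and Poirier (2018) and Dorn and Guo (2023) for relaxations of unconfoundedness.

Two recent papers derive explicit bounds in related models. Picchetti (2026) combines $c$-dependence with a restriction on the share of defiers, for binary outcomes. Olivas-Martinez and Tchetgen Tchetgen (2026) allow continuous outcomes, but they maintain instrument validity and apply the marginal sensitivity model to the treatment.

Our main tool is a version of Hoffman's (1952) error bound for integrable functions. Its proof uses sign-compatible decompositions, which go back to Rockafellar (1969) and underlie the proximity theorems of Cook, Gerards, Schrijver, and Tardos (1986); see also Dadush, Natura, and Végh (2020). Bounds that do not grow with the number of blocks are familiar from $n$-fold integer programming (De Loera, Hemmecke, Onn, and Weismantel 2008; Eisenbrand, Hunkenschröder, and Klein 2018). Here each outcome value is a block. We also use Robinson's (1975) device of restoring feasibility by mixing with a point that has slack.

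## 2 Sensitivity Analysis with General Outcomes

### 2.1 Model and Parameters of Interest

The treatment $X$ has finite support and the instrument $Z$ takes values in $\{1,\dots,K\}$, with $K\ge2$. This covers vectors of discrete instruments. Potential outcomes $Y(x,z)$ take values in a measurable space $\mathcal Y$. As in DMP, we write $Y(x):=Y(x,Z)$, so that failures of exclusion or exogeneity appear as dependence between $Y(x)$ and $Z$. The distribution of $(Y,X,Z)$ is known, where $Y=Y(X)$.

Let $p_z:=\mathbb P(Z=z)$ and $\pi(x\mid z):=\mathbb P(X=x\mid Z=z)$. Fix a probability measure $\mu$ on $\mathcal Y$.

**Assumption 1.** For all $x$ and $z$, $p_z>0$, $\pi(x\mid z)\in(0,1)$, and the distribution of $Y(x)$ given $Z=z$ has a density $f_{x,z}$ with respect to $\mu$.

Outcomes may therefore be discrete, continuous, mixed, unbounded, or multivariate. Let $r:=\min_{x,z}(1-\pi(x\mid z))>0$.

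Integrals are taken with respect to $\mu$, and restrictions on functions hold $\mu$-almost everywhere. For a vector $v$, let $|v|:=\sum_z|v_z|$ and let $v_+$ be its componentwise positive part. Let $\iota$ be the vector of ones. We equip $L^1:=L^1(\mu;\mathbb R^K)$ with the norm $\|f\|:=\int|f|$. The distance between two vectors of densities is then twice the sum of the $K$ total variation distances. We write $d(f,S)$ for the distance from $f$ to a set $S$, and $d_H$ for the Hausdorff distance.

Let $g_{x,z}$ be the density of the observed measure $\mathbb P(Y\in\cdot\,,X=x\mid Z=z)$. Collect these in $g_x:=(g_{x,1},\dots,g_{x,K})$, and define $f_x$ likewise. The data alone place $f_x$ in
$$
\mathcal H_x:=\Big\{f\in L^1: f\ge g_x,\ \int f=\iota\Big\}.
$$
The parameters of interest are $\Gamma:=\sum_x\int\omega_x^\top f_x$, for known bounded weights $\omega_x:\mathcal Y\to\mathbb R^K$. They include probabilities of events and, for bounded outcomes, the average treatment effect (ATE).

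### 2.2 Sensitivity Models

DMP restrict the vector $f_x(y)$ by finitely many linear inequalities at each $y$. For $\theta\in[0,1]$, let $A(\theta)$ be a matrix with $K$ columns, scaled to have entries in $[-1,1]$, and let $a(\theta)$ be a vector. Define
$$
\rho_\theta(v):=\max_j\big(A(\theta)v-a(\theta)\big)_j,\qquad C(\theta):=\{v\in\mathbb R^K_+:\rho_\theta(v)\le0\}.
$$
The function $\rho_\theta$ is convex and 1-Lipschitz with respect to $|\cdot|$. The next assumption is the counterpart of DMP's general sensitivity model when no density class is imposed.

**Assumption 2** (General Sensitivity Model). For a known $\theta\in[0,1]$ and every $x$, $f_x(y)\in C(\theta)$ for almost all $y$, where

1. (Spanning) $C(0)=\{t\iota:t\ge0\}$ and $C(1)=\mathbb R_+^K$;
2. (Monotonicity) $C(\theta)\subseteq C(\theta')$ if $\theta\le\theta'$;
3. (Continuity) $C(\theta)=\bigcap_{\theta'>\theta}C(\theta')$ for $\theta<1$, and $C(\theta)$ is the closure of $\bigcup_{\theta'<\theta}C(\theta')$ for $\theta>0$.

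Each $C(\theta)$ contains the diagonal, so $a(\theta)\ge0$ and $A(\theta)\iota\le0$. Hence
$$
v\in C(\theta)\quad\Longrightarrow\quad sv+t\iota\in C(\theta)\ \text{ for all } s\in[0,1],\ t\ge0. \tag{1}
$$
Our arguments treat one $x$ at a time, so the model could also vary with $x$.

DMP's three examples take the following form.

*Marginal sensitivity model (MSM).* The ratios $f_{x,z}/f_{x,z'}$ are at most $1/(1-\theta)$. Here $\rho_\theta(v)=(1-\theta)\max_zv_z-\min_zv_z$.

*$c$-dependence.* With $c=\theta$, we require $|\mathbb P(Z=z\mid Y(x))-p_z|\le\theta$ for all $z$. Writing $\bar v:=\sum_zp_zv_z$, Bayes' rule gives $\rho_\theta(v)=\max_zp_z|v_z-\bar v|-\theta\bar v$.

*Supremum distance.* The differences $f_{x,z}-f_{x,z'}$ are at most $\kappa(\theta):=\theta/(1-\theta)$. Here $\rho_\theta(v)=\max_zv_z-\min_zv_z-\kappa(\theta)$ for $\theta<1$, and $\rho_1=0$.

Assumption 2 is unaffected by continuous, strictly increasing reparameterizations of $[0,1]$. A Lipschitz result therefore needs a condition on the speed at which the constraints relax.

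**Definition 1.** A sensitivity model is *regular* if there are $\alpha\in(0,1]$ and $\beta\ge\alpha$ such that, for all $v\in\mathbb R^K_+$ and $0\le\theta<\theta'\le1$,
$$
\alpha(\theta'-\theta)|v|\ \le\ \rho_\theta(v)-\rho_{\theta'}(v)\ \le\ \beta(\theta'-\theta)|v|. \tag{2}
$$

Regularity is a property of the model. It does not involve the distribution of outcomes.

**Proposition 1.** Under Assumption 1, all three examples satisfy parts 1–3 of Assumption 2. The MSM is regular with $(\alpha,\beta)=(1/K,1)$, and $c$-dependence is regular with $(\alpha,\beta)=(\min_zp_z,1)$.

### 2.3 Properties of the Identified Set

Let
$$
\Pi_x(\theta):=\{f\in\mathcal H_x: f(y)\in C(\theta)\text{ for almost all }y\}.
$$
These sets are closed, convex, and increasing in $\theta$, but typically not compact. We call $\Pi_x$ *upper continuous* at $\theta$ if $\sup_{f\in\Pi_x(\theta')}d(f,\Pi_x(\theta))\to0$ as $\theta'\to\theta$. We call it *lower continuous* at $\theta$ if $d(f,\Pi_x(\theta'))\to0$ for each $f\in\Pi_x(\theta)$. Limits are taken over values at which $\Pi_x$ is nonempty. *Continuous* means both. For compact-valued correspondences, these are the usual notions of hemicontinuity.

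**Theorem 1.** Suppose Assumptions 1 and 2 hold. Then:

1. The identified set for $(f_x)_x$ is $\prod_x\Pi_x(\theta)$.
2. For each $x$ there is $\underline\theta_x\in[0,1]$ such that $\Pi_x(\theta)\ne\emptyset$ if and only if $\theta\ge\underline\theta_x$.
3. There is a finite constant $H_\theta$, depending only on the matrix $A(\theta)$, such that for $\theta\ge\underline\theta_x$ and all $f\in L^1$,
$$
d(f,\Pi_x(\theta))\le H_\theta\Big(\|(g_x-f)_+\|+\int\rho_\theta(f)_++\Big|\int f-\iota\Big|\Big). \tag{3}
$$
Moreover, $\Pi_x$ is upper continuous on $[\underline\theta_x,1]$.
4. If the model is regular, then for all $\theta,\theta'\in[\underline\theta_x,1]$,
$$
d_H\big(\Pi_x(\theta),\Pi_x(\theta')\big)\le\ell_x|\theta-\theta'|,\qquad \ell_x:=\frac{K\beta^2H_{\underline\theta_x}}{\alpha}\Big(1+\frac{(2K+1)\gamma}{r}\Big),
$$
where $\gamma$ depends only on $A(0)$, $\alpha$, and $\beta$.
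5. Under the supremum distance model, $\Pi_x$ is continuous on $[\underline\theta_x,1]$, and $d_H(\Pi_x(\theta),\Pi_x(\theta'))\le H_0|\kappa(\theta)-\kappa(\theta')|$ for $\theta,\theta'\in[\underline\theta_x,1)$.

The falsification point is $\underline\theta:=\max_x\underline\theta_x$. The constant $\ell_x$ depends on the outcome distribution only through the number $\underline\theta_x$. It does not depend on $\mathcal Y$, on $\mu$, or on any bound on the densities.

Part 3 says that a function which nearly satisfies the constraints is near the identified set. It also gives stability with respect to the data. For a given $C(\theta)$, if $g_x$ and $g_x'$ both yield nonempty sets, then these sets are within Hausdorff distance $H_\theta\|g_x-g_x'\|$ of each other.

The difficulty in part 4 is near the falsification point. Arguments based on slack in the constraints give a Lipschitz constant of order $1/(\theta-\underline\theta_x)$. Part 3 needs no slack, but Hoffman constants need not stay bounded as a matrix varies. The proof first uses (3), at $\underline\theta_x$ only, to shrink the constraint violation by a factor of order $\theta-\underline\theta_x$. It then removes the remainder using slack, and the two factors cancel.

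Let $\underline\Gamma(\theta)$ and $\overline\Gamma(\theta)$ be the infimum and supremum of $\Gamma$ over $\prod_x\Pi_x(\theta)$.

**Corollary 1.** Suppose Assumptions 1 and 2 hold. For $\theta\ge\underline\theta$, the identified set for $\Gamma$ is an interval with endpoints $\underline\Gamma(\theta)$ and $\overline\Gamma(\theta)$. These functions are monotone, and they are continuous wherever every $\Pi_x$ is. For a regular model, they are Lipschitz on $[\underline\theta,1]$ with constant $\sum_x\ell_x\sup_{y,z}|\omega_{x,z}(y)|$.

Two examples show the limits of part 4. Both have finite $\mathcal Y$ and homogeneous constraints, so we write densities as vectors of masses. We drop the index $x$.

**Example 1** (Assumption 2 alone allows jumps). Let $K=3$ and $\mathcal Y=\{1,2,3\}$. Let $k(\cdot)$ linearly interpolate the values $1,\frac12,\frac12,0$ at $0,\frac14,\frac34,1$. Define $C(\theta)$ by $v_1\ge k(\theta)v_2$ and $v_z\ge(1-2\theta)_+v_{z'}$ for all $z,z'$. This family satisfies parts 1–3 of Assumption 2.

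Take $g_1=(\frac34,0,0)$, $g_2=(0,\frac12,0)$, and $g_3=(\frac14,0,0)$. For $\theta\in[\frac14,\frac12]$ the constraints force $f_1=(\frac34,\frac14,0)$, and they are met by $f_2=(\frac12,\frac12,0)$ and $f_3=f_1$. For $\theta<\frac12$ they also force $f_3(3)=0$. At $\theta=\frac12$, however, $f_3=(\frac14,0,\frac34)$ is feasible.

**Example 2** (The constant must grow with $K$). Consider the MSM with $K=n+1\ge3$ and $\mathcal Y=\{1,\dots,n+2\}$. For $z\le n$, let $g_z$ put mass $\frac1{4n}$ on each $y\in\{1,\dots,n\}\setminus\{z\}$ and mass $m:=\frac58+\frac1{8n}$ on $n+2$. Let $g_K$ put mass $\frac14$ on $n+1$.

At $\theta=\frac12$ and for $z\le n$, the lower bound $f_z\ge\max\{g_z,\frac12\max_{z'}g_{z'}\}$ has total mass one, so it holds with equality. Thus $f_K(y)\le\frac1{4n}$ for $y\le n$, and $f_K=(\frac1{4n},\dots,\frac1{4n},\frac14,\frac12)$ is feasible. At $\theta=\frac12+\frac1{2n}$ we may take $f_z=(\frac1{4n},\dots,\frac1{4n},\frac{1-\theta}4,m)$ for $z\le n$ and $f_K=(\frac3{8n},\dots,\frac3{8n},\frac14,\frac38)$. The upper bound on $\mathbb P(Y(x)\le n\mid Z=K)$ therefore has average slope at least $n/4$, although every $\pi(x\mid z)$ lies in $[\frac14,\frac78]$.

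## 3 Identification with Binary Instruments

### 3.1 Continuity without Regularity

We begin with DMP's binary outcome model. There the data confine the two probabilities $\mathbb P(Y(x)=1\mid Z=z)$ to a rectangle with side lengths $1-\pi(x\mid z)>0$. The sensitivity model confines them to a polytope containing the diagonal.

**Proposition 2.** Let $\mathcal H\subseteq[0,1]^2$ be a product of two closed intervals of positive length. Let $\mathcal A:[0,1]\rightrightarrows[0,1]^2$ be continuous and increasing, with closed convex values that contain the diagonal. Then $\mathcal H\cap\mathcal A(\cdot)$ is continuous on the set where it is nonempty.

Hence part 4 of DMP's Theorem 1 holds with its interior hypothesis deleted. The next result is the analogue for general outcomes.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $K=2$, and $g_{x,1},g_{x,2}>0$ almost everywhere. Then $\Pi_x$ is continuous on $[\underline\theta_x,1]$.

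### 3.2 Closed-Form Bounds

When $K=2$, write $z'$ for the instrument value other than $z$. For $t\ge0$, let
$$
\phi_z(t):=\min\{v_z:v\in C(\theta),\ v_{z'}=t\}.
$$
For the MSM and $c$-dependence we have $\phi_z(t)=k_zt$, where respectively
$$
k_z=1-\theta\qquad\text{and}\qquad k_z=\frac{p_{z'}(p_z-\theta)_+}{p_z(p_{z'}+\theta)}.
$$
For the MSM with $K>2$, we also set $\phi_z(t):=(1-\theta)t$. Define the envelopes
$$
g_x^*:=\max_zg_{x,z},\qquad h_{x,z}:=\max\{g_{x,z},\ \phi_z(g_x^*)\}.
$$
We suppress the dependence of $\phi_z$ and $h_{x,z}$ on $\theta$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold.

1. Let $K=2$, or let the model be the MSM. Then $\Pi_x(\theta)\neq\emptyset$ if and only if $\int h_{x,z}\le1$ for every $z$.
2. Let $K=2$, let $\mu$ be Lebesgue measure on $\mathcal Y=[0,1]$, let the model be the MSM or $c$-dependence, and let $\theta\ge\underline\theta$. For a Borel set $E$, define
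$$
U_x(E):=\sum_{z}p_z\min\Big\{1-\int_{E^c}h_{x,z},\ \frac{1-\int_{E^c}h_{x,z'}}{k_{z'}}\Big\},
$$
omitting the second term of the minimum if $k_{z'}=0$. For $t\in(0,1)$, the identified set for $\mathbb P(Y(x)\le t)$ is $[\underline F_x(t),\overline F_x(t)]$, where
$$
\underline F_x(t):=1-U_x((t,1]),\qquad\overline F_x(t):=U_x([0,t]).
$$
For each $\varepsilon\in(0,1)$, a single element of $\Pi_x(\theta)$ attains $\overline F_x$ on all of $[\varepsilon,1)$, and another attains $\underline F_x$ on all of $(0,1-\varepsilon]$.

At $\theta=0$, part 1 is the envelope condition $\int g_x^*\le1$ of Manski (2003) and Kitagawa (2021). In general it locates the falsification point by a monotone search over a scalar.

Because the bounds in part 2 are attained simultaneously in $t$, they can be integrated and inverted without losing sharpness. The identified interval for $\mathbb E[Y(1)-Y(0)]$ has endpoints
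$$
\int_0^1\big(\underline F_0(t)-\overline F_1(t)\big)\,dt\qquad\text{and}\qquad\int_0^1\big(\overline F_0(t)-\underline F_1(t)\big)\,dt.
$$
Let $F^{-1}(\tau):=\inf\{t\in(0,1):F(t)\ge\tau\}$, with $\inf\emptyset=1$. The sharp bounds on the quantile treatment effect at $\tau\in(0,1)$ are $\overline F_1^{-1}(\tau)-\underline F_0^{-1}(\tau)$ and $\underline F_1^{-1}(\tau)-\overline F_0^{-1}(\tau)$. No linear program is needed.

## 4 Identification with Smooth Densities

In this section $\mu$ is Lebesgue measure on $\mathcal Y=[0,1]$, and $K$ is arbitrary.

### 4.1 Compact Density Classes

As in DMP's Theorem 2, let $\mathcal F$ be a convex set of bounded densities that is compact in the supremum norm. Define $\Pi_x^{\mathcal F}(\theta):=\Pi_x(\theta)\cap\mathcal F^K$. In the next result, $\theta_0$ may be taken to be the falsification point of this restricted model.

**Theorem 4.** Suppose Assumptions 1 and 2 hold and $\Pi^{\mathcal F}_x(\theta_0)\neq\emptyset$. Suppose the model is the supremum distance model, or it is regular and at least one of the following holds:

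(a) $\mathcal F$ contains the observed densities $g_{x,z}/\pi(x\mid z)$ and some density bounded away from zero;

(b) the observed density of $Y$ given $X=x$ is bounded away from zero;

(c) $\Pi_x^{\mathcal F}(\theta)$ has nonempty interior relative to $\mathcal F^K$ for all $\theta>\theta_0$.

Then, in the Hausdorff distance induced by the supremum norm, $\Pi_x^{\mathcal F}$ is continuous on $[\theta_0,1]$ and Lipschitz on every compact subinterval of $(\theta_0,1]$.

Condition (c) is the relative reading of DMP's hypothesis. Conditions (a) and (b) do not refer to the identified set. For instance, (a) holds for any Lipschitz or Hölder ball that contains the observed densities and the uniform density. The conditions cannot all be dropped, even for the MSM with a binary instrument.

**Example 3** (A compact class can create a jump). Let $K=2$. Let $e_1$ and $f_1$ linearly interpolate the values
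$$
(0,2,1,1,0)\qquad\text{and}\qquad(\tfrac32,2,\tfrac14,\tfrac34,\tfrac12)
$$
at $0,\frac14,\frac12,\frac34,1$. Both are densities. Set $e_2(y):=e_1(1-y)$, $f_2(y):=f_1(1-y)$, and $g_{x,z}:=\min\{e_z,f_z\}$. Let $\mathcal F$ be the convex hull of $e_1,e_2,f_1,f_2$. If the true densities are $(e+f)/2$, the observed and counterfactual distributions of $Y(x)$ all have support $[0,1]$, as DMP require.

Evaluating at $y=\frac14$ and $y=\frac34$ shows that the elements of $\mathcal H_x\cap\mathcal F^2$ are
$$
\big((1-s)e_1+sf_1,\ (1-t)e_2+tf_2\big),\qquad s,t\in[0,1].
$$
At $y=0$ and $y=1$, the MSM requires $t\ge3(1-\theta)s$ and $s\ge3(1-\theta)t$. For $\theta<\frac23$ this forces $s=t=0$. Checking the five nodes shows that $e$ is feasible at $\theta=\frac12$ and $f$ is feasible at $\theta=\frac23$. Thus $\Pi_x^{\mathcal F}(\theta)=\{e\}$ on $[\frac12,\frac23)$, and the set jumps at $\frac23$.

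### 4.2 Computation

DMP approximate densities with the Bernstein basis $b_m(y):=(M+1)\binom Mmy^m(1-y)^{M-m}$, for $m=0,\dots,M$. Their program optimizes the Riemann sum $\sum_xL^{-1}\sum_{l=0}^{L-1}\omega_x(l/L)^\top f_x(l/L)$ over functions $f_x=\sum_mw_{x,m}b_m$, with $w_{x,m}\in\mathbb R^K$. The constraints are
$$
\sum_mw_{x,m}=\iota,\qquad w_{x,m,z}\ge\pi(x\mid z)\,\xi_{x,m,z},\qquad f_x\Big(\frac n{N+1}\Big)\in C(\theta)\ \text{ for } n=1,\dots,N. \tag{4}
$$
Here $\xi_{x,m,z}$ is proportional to $g_{x,z}(m/M)$. We normalize it to sum to one over $m$, as their simplex constraints require.

**Theorem 5.** Suppose Assumptions 1 and 2 hold, and the model is regular or is the supremum distance model. Let each $g_x$ be Lipschitz and each $\omega_x$ have bounded variation. Fix $\theta$ with $\theta>\underline\theta$ or $\theta=1$. Then:

1. The program is feasible for all large $M$ and all $N$.
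2. Its minimum and maximum converge to $\underline\Gamma(\theta)$ and $\overline\Gamma(\theta)$ if $M\to\infty$, $M/N\to0$, and $M/L\to0$.
3. If each $\omega_x$ is Lipschitz, both errors are $O(M^{-1/2}+M/N+M/L)$.

The limits are the bounds of Corollary 1, which in general differ from the bounds over a compact class. For example, at $\theta=1$ the upper bound on $\mathbb E[Y(x)]$ is approached by moving all unobserved mass toward $y=1$, and no density attains it. Over any compact $\mathcal F$ consistent with the data, the upper bound is attained and is therefore strictly smaller.

## 5 Conclusion

Under the standard relaxations of exclusion and exogeneity, identified sets vary in a Lipschitz way with the sensitivity parameter, up to and including the falsification point. This requires no restriction on the shape of the outcome distribution. With a binary instrument, the bounds under the MSM and $c$-dependence are explicit. With more instrument values, they can be computed by a sieve whose rate of convergence is now known.

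Our results concern identification and finitely supported instruments. Example 2 shows that no Lipschitz constant is uniform in the number of instrument values, so continuous instruments will need additional structure. The error bound (3) may also be useful for inference, which we have not studied.

## Appendix A. Proofs for Section 2: General Outcomes

When $x$ is fixed we drop it from the notation, and write $\pi_z$ for $\pi(x\mid z)$. We use two classical results.

*Hoffman (1952).* For each matrix $B$ there is $c(B)<\infty$ such that, for every $b$ with $\{u:Bu\le b\}\neq\emptyset$, every $v$ is within distance $c(B)|(Bv-b)_+|$ of that set.

*Komlós (1967).* A sequence that is bounded in $L^1$ of a finite measure space has a subsequence whose Cesàro means converge almost everywhere to an integrable function.

**Proof of Proposition 1.** Spanning and monotonicity follow from the formulas for $\rho_\theta$. The coefficients lie in $[-1,1]$. For $c$-dependence, this is because they are bounded in absolute value by $p_z(2-p_z)$ or by $(1-p_z)(1+p_z)$.

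The difference $\rho_\theta(v)-\rho_{\theta'}(v)$ equals $(\theta'-\theta)\max_zv_z$ for the MSM and $(\theta'-\theta)\bar v$ for $c$-dependence. This gives (2). In these two models $\rho_\theta(v)$ is continuous in $\theta$, and $\rho_\theta(\iota)<0$ for $\theta>0$. The first fact gives the intersection property in part 3. If $v\in C(\theta)$, $\theta>0$, and $s\in(0,1)$, the second fact gives $\rho_\theta((1-s)v+s\iota)<0$. That point therefore lies in $C(\theta')$ for some $\theta'<\theta$, which gives the closure property.

The same argument covers the supremum distance for $\theta<1$. In that model $\bigcup_{\theta<1}C(\theta)=\mathbb R_+^K$, which covers $\theta=1$. ∎

**Lemma 1.** For each $J\times K$ matrix $B$ there is $H(B)<\infty$ with the following property. Let $\mu$ be any probability measure, let $b\in L^1(\mu;\mathbb R^J)$, and suppose $S:=\{f\in L^1:Bf\le b,\ \int f=\iota\}$ is nonempty. Then for all $f\in L^1$,
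$$
d(f,S)\le H(B)\Big(\int|(Bf-b)_+|+\Big|\int f-\iota\Big|\Big).
$$

**Proof of Lemma 1.**

**Step 1: A decomposition.** Prescribing a weak sign for every coordinate of $u$ and of $Bu$ defines a polyhedral cone in $\mathbb R^K$. These finitely many cones cover $\mathbb R^K$, and each is finitely generated. Let $w_1,\dots,w_I$ list generators for all of them, scaled so that $|w_i|=1$.

By Carathéodory's theorem, every $u$ is a nonnegative combination of linearly independent generators from a single cone. Use the first such set of generators in a fixed enumeration. This gives Borel functions $\tau_i\ge0$ with $u=\sum_i\tau_i(u)w_i$. The generators used share a sign pattern. Hence $\sum_i\tau_i(u)=|u|$, and for every $s\in[0,1]^I$ and every $j$,
$$
\Big(B\sum_is_i\tau_i(u)w_i\Big)_j\ \text{ lies between } 0 \text{ and } (Bu)_j. \tag{5}
$$

**Step 2: The pointwise constraints.** Let $\tilde f(y)$ be the Euclidean projection of $f(y)$ onto $\{v:Bv\le b(y)\}$, which is nonempty for almost all $y$. By Hoffman's bound, this polyhedron is Hausdorff continuous in $b(y)$. The projection is therefore continuous in $(f(y),b(y))$, so $\tilde f$ is measurable. The same bound gives
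$$
\|\tilde f-f\|\le\sqrt K\,c(B)\int|(Bf-b)_+|. \tag{6}
$$

**Step 3: The integral constraints.** Take $e\in S$. Let $u:=e-\tilde f$, $T_i:=\int\tau_i(u)<\infty$, and $\delta:=\iota-\int\tilde f$. The finite system
$$
\sum_it_iw_i=\delta,\qquad0\le t\le T
$$
is solved by $t=T$, and its total violation at $t=0$ is $|\delta|$. Its matrix depends only on $B$. By Hoffman's bound it has a solution with $|t|\le c'|\delta|$, where $c'$ depends only on $B$. With the convention $0/0=0$, set
$$
f':=\tilde f+\sum_i\frac{t_i}{T_i}\,\tau_i(u)\,w_i.
$$
Then $\int f'=\iota$. By (5), each coordinate of $Bf'$ lies between those of $B\tilde f$ and $Be$, so $f'\in S$. Finally,
$$
\|f'-\tilde f\|\le|t|\le c'\Big(\Big|\int f-\iota\Big|+\|\tilde f-f\|\Big).
$$
Combining this with (6) proves the lemma. ∎

**Lemma 2.** Suppose the model is regular, $\theta_0<\theta$, and $e\in\Pi(\theta_0)$. Let $\eta:=r\alpha(\theta-\theta_0)$. For $\zeta\in[0,\eta]^K$, define
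$$
e^\zeta_z:=e_z-\zeta_z\frac{e_z-g_z}{1-\pi_z}.
$$
Then $g\le e^\zeta\le e$, $\int e^\zeta=\iota-\zeta$, and $e^\zeta(y)\in C(\theta)$ almost everywhere.

**Proof of Lemma 2.** The first two statements follow from $\zeta_z\le r\le1-\pi_z$ and $\int(e_z-g_z)=1-\pi_z$. For the third, note that $|e^\zeta-e|\le\eta|e|/r$ pointwise. By (2),
$$
\rho_\theta(e^\zeta)\le\rho_\theta(e)+|e^\zeta-e|\le-\alpha(\theta-\theta_0)|e|+\eta|e|/r=0.\qquad∎
$$

**Lemma 3.** Suppose the model is regular. There is $\gamma$, depending only on $A(0)$, $\alpha$, and $\beta$, with the following property. If $\Pi(\theta_0)\neq\emptyset$, $\theta>\theta_0$, and $f\in\mathcal H$, then
$$
d(f,\Pi(\theta))\le\frac{(2K+1)\gamma}{r\alpha(\theta-\theta_0)}\int\rho_\theta(f)_+.
$$

**Proof of Lemma 3.** For $v\ge0$ let $v^*:=(\max_zv_z)\iota$. For every $t$ we have $|v^*-v|\le K|v-t\iota|$. Hoffman's bound for $C(0)$ therefore gives $\gamma_0$, depending only on $A(0)$, with $|v^*-v|\le\gamma_0\rho_0(v)_+$. Set $\gamma:=\gamma_0\beta/\alpha$.

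We first raise $f$ until it satisfies the pointwise constraints. If $\rho_\theta(v)\le0$, let $R(v):=v$. Otherwise let
$$
R(v):=(1-s)v+sv^*,\qquad s:=\frac{\rho_\theta(v)}{\rho_\theta(v)+\alpha\theta|v|}.
$$
By (2) and $v^*\in C(0)$, we have $\rho_\theta(v^*)\le-\alpha\theta|v|$. Convexity then gives $\rho_\theta(R(v))\le0$. Also $R(v)\ge v$ and, when $\rho_\theta(v)>0$,
$$
|R(v)-v|\le s\gamma_0\big(\rho_\theta(v)+\beta\theta|v|\big)\le\gamma\rho_\theta(v).
$$
Let $\tilde f:=R(f)$ and $\sigma:=\int\tilde f-\iota\ge0$. Then $|\sigma|=\|\tilde f-f\|\le\gamma\int\rho_\theta(f)_+$. If $\sigma=0$, then $f\in\Pi(\theta)$ and we are done.

Otherwise we remove the excess mass. Take $e\in\Pi(\theta_0)$ and apply Lemma 2 with $\zeta:=\eta\sigma/|\sigma|$. Let $t:=|\sigma|/(|\sigma|+\eta)$ and $f':=(1-t)\tilde f+te^\zeta$. Since $(1-t)\sigma=t\zeta$, we have $\int f'=\iota$, so $f'\in\Pi(\theta)$ by convexity. Using $\|e^\zeta-f\|\le2K$ and $\eta\le1$,
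$$
\|f'-f\|\le|\sigma|+2Kt\le(2K+1)|\sigma|/\eta.\qquad∎
$$

**Proof of Theorem 1.**

**Claim 1:** This is the argument of Manski (1990) and DMP. The law of total probability gives $f_x\ge g_x$, so $f_x\in\Pi_x(\theta)$. Conversely, take any $f_x\in\Pi_x(\theta)$ for each $x$. Draw $(Y,X,Z)$ from the observed distribution and set $Y(X):=Y$. For each $x\ne X$, draw $Y(x)$ from the density $(f_{x,Z}-g_{x,Z})/(1-\pi(x\mid Z))$. Set $Y(x,z):=Y(x)$ for all $z$. This reproduces the data, and $Y(x)$ given $Z=z$ has density $f_{x,z}$. The construction satisfies exclusion, so DMP's maintained assumption of exogeneity or weak exclusion would not change the set.

**Claim 2:** The set $\Pi(1)=\mathcal H$ is nonempty. Let $\theta_0$ be the infimum of the values at which $\Pi$ is nonempty. By monotonicity it suffices to show that $\Pi(\theta_0)\ne\emptyset$ when $\theta_0<1$.

Choose $\theta_n$ strictly decreasing to $\theta_0$ and $f^n\in\Pi(\theta_n)$. By Komlós' theorem on $\mathcal Y\times\{1,\dots,K\}$, we may assume that the Cesàro means converge almost everywhere to some $f\in L^1$. Fix $m$. The averages $\bar f^n$ of $f^m,\dots,f^n$ lie in $\Pi(\theta_m)$ and also converge to $f$. Thus $f\ge g$ and $f(y)\in C(\theta_m)$.

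Mass may be lost in the limit. Fatou's lemma gives $s:=\iota-\int f\ge0$. Applied to the nonnegative functions $a(\theta_m)-A(\theta_m)\bar f^n$, it also gives
$$
a(\theta_m)-A(\theta_m)\int f\ \le\ a(\theta_m)-A(\theta_m)\iota,
$$
that is, $A(\theta_m)s\le0$. Hence $f(y)+s\in C(\theta_m)$ for every $m$, and so $f(y)+s\in C(\theta_0)$. Since $\mu$ is a probability measure, $\int(f+s)=\iota$. Therefore $f+s\in\Pi(\theta_0)$.

**Claim 3:** Inequality (3) is Lemma 1 applied to the constraints $-f\le-g$ and $A(\theta)f\le a(\theta)$.

By monotonicity, upper continuity needs checking only along $\theta_n\downarrow\theta$. We claim that
$$
\varepsilon_n:=\sup_{v\in C(\theta_n)}\frac{\rho_\theta(v)_+}{1+|v|}\to0.
$$
If not, along a subsequence there are $\varepsilon>0$ and $v_n\in C(\theta_n)$ with $\rho_\theta(v_n)\ge\varepsilon(1+|v_n|)$. A limit point of $v_n$ would lie in $C(\theta)$ and have $\rho_\theta\ge\varepsilon$, which is impossible. So we may assume $|v_n|\to\infty$ and $v_n/|v_n|\to w$, where $\max_j(A(\theta)w)_j\ge\varepsilon$. By (1), for each $t\ge0$ we have $tv_n/|v_n|\in C(\theta_n)$ eventually, and so $tw\in C(\theta)$. This implies $A(\theta)w\le0$, a contradiction.

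Now (3) gives $d(f,\Pi(\theta))\le H_\theta(1+K)\varepsilon_n$ for all $f\in\Pi(\theta_n)$.

**Claim 4:** Let $\theta_0:=\underline\theta_x\le\theta<\theta'$ and $f\in\Pi(\theta')$. Write $\delta:=\theta'-\theta$ and $\Delta:=\theta-\theta_0$. Since $\Pi(\theta)\subseteq\Pi(\theta')$, it suffices to show that $d(f,\Pi(\theta))\le\ell_x\delta$.

By (2), $\rho_{\theta_0}(f)\le\beta(\delta+\Delta)|f|$. Since $\|f\|=K$, (3) gives
$$
d(f,\Pi(\theta_0))\le H_{\theta_0}K\beta(\delta+\Delta). \tag{7}
$$
This settles the case $\Delta=0$. If $\Delta>0$, take any $e\in\Pi(\theta_0)$ and define
$$
t:=\frac{\beta\delta}{\beta\delta+\alpha\Delta},\qquad\hat f:=(1-t)f+te\in\mathcal H.
$$
By (2), $\rho_\theta(f)\le\beta\delta|f|$ and $\rho_\theta(e)\le-\alpha\Delta|e|$. Since $(1-t)\beta\delta=t\alpha\Delta$, convexity gives
$$
\rho_\theta(\hat f)\le t\alpha\Delta\big(|f|-|e|\big)\le t\alpha\Delta\,|f-e|.
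$$
Apply Lemma 3 to $\hat f$. The factor $\alpha\Delta$ cancels, and we obtain
$$
d(f,\Pi(\theta))\le\|f-\hat f\|+d(\hat f,\Pi(\theta))\le\Big(1+\frac{(2K+1)\gamma}r\Big)\,t\,\|f-e\|.
$$
To conclude, take the infimum over $e$, and use (7) together with $t(\delta+\Delta)\le\beta\delta/\alpha$.

**Claim 5:** For $\theta<1$ the matrix $A(\theta)$ equals $A(0)$. If $\theta<\theta'<1$ and $f\in\Pi(\theta')$, then $\rho_\theta(f)\le\kappa(\theta')-\kappa(\theta)$. The stated inequality follows from (3).

It remains to show lower continuity at $1$ when $\underline\theta_x<1$. Take $e\in\Pi(\underline\theta_x)$ and $f\in\mathcal H$. For each $z$, truncate the positive and negative parts of $f_z-e_z$ at $n$. Scale down the part with the larger integral until the two integrals agree, and let $u^n_z$ be their difference. Then $u^n\to f-e$ in $L^1$. The function $e+u^n$ lies componentwise between $e$ and $f$, so it belongs to $\mathcal H$. Since $u^n$ is bounded, $e+u^n\in\Pi(\theta)$ for some $\theta<1$. ∎

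**Proof of Corollary 1.** The image of a convex set under a linear functional is an interval, and the sets increase with $\theta$. Replacing each $f_x$ by $f_x'$ changes $\Gamma$ by at most $\sum_x\sup_{y,z}|\omega_{x,z}(y)|\,\|f_x-f_x'\|$. Upper and lower continuity of the sets therefore give upper and lower semicontinuity of $\overline\Gamma$ and of $-\underline\Gamma$. The Lipschitz constant follows from Theorem 1.4. ∎

## Appendix B. Proofs for Section 3: Binary Instruments

**Proof of Proposition 2.** The correspondence has a closed graph and values in a compact set, so it is upper hemicontinuous. By monotonicity, lower hemicontinuity needs checking only along $\theta_n\uparrow\theta$ with $\mathcal H\cap\mathcal A(\theta_n)\neq\emptyset$.

Suppose $\mathcal A(\theta)$ meets the interior of $\mathcal H$. By convexity, such points are dense in $\mathcal H\cap\mathcal A(\theta)$. Each is a limit of points of $\mathcal A(\theta_n)$, and these eventually lie in $\mathcal H$. This gives lower hemicontinuity.

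Otherwise there is $\nu\ne0$ with $\nu^\top u\le\nu^\top v$ for all $u\in\mathcal A(\theta)$ and $v\in\mathcal H$. Suppose one coordinate of $\nu$ were zero. Taking $u=(0,0)$ or $u=(1,1)$ would force the other coordinate of $v$ to be identically $0$ or identically $1$ on $\mathcal H$, which is ruled out. Hence $\nu^\top v$ has a unique minimizer on $\mathcal H$, and it is the only point of $\mathcal H\cap\mathcal A(\theta)$. Each $\mathcal H\cap\mathcal A(\theta_n)$ is a nonempty subset of this singleton, and so equals it. ∎

**Lemma 4.** Let $K=2$, or let the model be the MSM. If $f\ge g$ and $f(y)\in C(\theta)$, then $f\ge h$. If $h\le f\le g^*\iota$, then $f(y)\in C(\theta)$. In particular, $h(y)\in C(\theta)$.

**Proof of Lemma 4.** We have $0\le\phi_z(t)\le t$, and $\phi_z$ is nondecreasing by (1). For $v\ge0$,
$$
v\in C(\theta)\iff v_z\ge\phi_z\big(\max_jv_j\big)\text{ for all }z.
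$$
For the MSM this is the definition. For $K=2$ and, say, $v_1\le v_2$, it holds because $C(\theta)$ contains the segment from $(\phi_1(v_2),v_2)$ to $(v_2,v_2)$. The first statement now follows from $\max_jf_j\ge g^*$, and the second from $\max_jf_j\le g^*$. ∎

**Proof of Theorem 2.** By Theorem 1.3 and monotonicity, it suffices to take $\underline\theta_x\le\theta_n\uparrow\theta$ and $f\in\Pi(\theta)$, and show that $d(f,\Pi(\theta_n))\to0$.

Let $\mathcal L_n:=\{u\in L^1:u\ge g,\ u(y)\in C(\theta_n)\}$, and define $\mathcal L$ in the same way with $\theta$. Let $P_n$ be the Euclidean projection onto $C(\theta_n)$. For $u\in\mathcal L$, set
$$
u^{[n]}:=P_nu+|P_nu-u|\,\iota\ \ge\ u.
$$
By (1), $u^{[n]}\in\mathcal L_n$. By Assumption 2.3, $u^{[n]}\to u$ pointwise. The convergence also holds in $L^1$, because $|P_nu-u|\le\sqrt2|u|$.

The set $\mathcal R:=\{\int u:u\in\mathcal L\}\subseteq\mathbb R^2$ is convex and contains $\iota$. There are two cases.

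**Case 1: $\iota$ is interior to $\mathcal R$.** Choose three elements of $\mathcal L$ whose integrals form a triangle with $\iota$ in its interior. By the approximation above, we may take them in some $\mathcal L_{n_0}$. The integrals of their convex combinations cover a ball of some radius $\eta>0$ around $\iota$.

Let $\sigma_n:=\int f^{[n]}-\iota\to0$. If $\sigma_n=0$, then $f^{[n]}\in\Pi(\theta_n)$. Otherwise, take the convex combination with integral $\iota-\eta\sigma_n/|\sigma_n|$, and mix it into $f^{[n]}$ with weight $|\sigma_n|/(|\sigma_n|+\eta)$. For $n\ge n_0$ this gives elements of $\Pi(\theta_n)$ that converge to $f$.

**Case 2: there is $\nu\ne0$ with $\nu^\top\int u\ge\nu^\top\iota$ for all $u\in\mathcal L$.** Suppose $\nu_2<0$. Since $(f_1,\max\{f_1,f_2\})\in\mathcal L$, we get $\nu_2\int(f_1-f_2)_+\ge0$. Thus $f_1\le f_2$, so $f_1=f_2$ and $f\in\Pi(\theta_n)$ for all $n$. The case $\nu_1<0$ is symmetric.

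We may therefore assume $\nu\ge0$ and, by symmetry, $\nu_1>0$. By Lemma 4, the envelope $h$ at $\theta$ is the least element of $\mathcal L$. As $\nu^\top\int h\ge\nu^\top\iota$, every element of $\Pi(\theta)$ has first component $h_1$. Fix $e\in\Pi(\underline\theta_x)$. Then $e_1=f_1\ge g_1>0$, and we may assume $e_2\neq f_2$.

The section $I_n(y):=\{t:(f_1(y),t)\in C(\theta_n)\}$ is a closed interval containing $e_2(y)$. Let $q_n(y)$ be its nearest point to $f_2(y)$, so that $q_n$ lies between $e_2$ and $f_2$. By (1), the vector $(f_1/f^{[n]}_1)f^{[n]}$ lies in $C(\theta_n)$. It has first component $f_1$ and converges to $f$. Hence $q_n\to f_2$ pointwise, and in $L^1$ by dominated convergence.

Let $D_n^+$ and $D_n^-$ be the positive and negative parts of $q_n-e_2$, with integrals $m_n^+$ and $m_n^-$. Both integrals converge to $\frac12\int|f_2-e_2|>0$. For large $n$, set
$$
\hat q_n:=e_2+\min\{m_n^+,m_n^-\}\Big(\frac{D_n^+}{m_n^+}-\frac{D_n^-}{m_n^-}\Big).
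$$
This function integrates to one and lies between $e_2$ and $q_n$. Thus $(f_1,\hat q_n)\in\Pi(\theta_n)$, and it converges to $f$. ∎

**Proof of Theorem 3.**

**Claim 1:** Necessity follows from Lemma 4. For sufficiency, if $\int g^*\le1$, take $f_z=g^*+1-\int g^*$ for all $z$. Otherwise $\int h_z\le1<\int g^*$, so for each $z$ some convex combination $f_z$ of $h_z$ and $g^*$ integrates to one. By Lemma 4, $f\in\Pi(\theta)$.

**Claim 2:** Here $C(\theta)$ is the convex cone $\{v\ge0:v_1\ge k_1v_2,\ v_2\ge k_2v_1\}$, with $k_1,k_2\in[0,1]$. For $f\in\Pi(\theta)$, Lemma 4 gives
$$
\int_Ef_z\le1-\int_{E^c}h_z\qquad\text{and}\qquad k_{z'}\int_Ef_z\le\int_Ef_{z'}\le1-\int_{E^c}h_{z'}. \tag{8}
$$
Hence $\mathbb P(Y(x)\in E)\le U(E)$, so the bounds are valid.

To attain them, let $s_z:=1-\int h_z\ge0$ and label the instrument so that $s_1\ge s_2$. Let $u$ be the uniform density on $[0,\varepsilon]$, and set $f_2:=h_2+s_2u$. If $k_2s_1\le s_2$, set $f_1:=h_1+s_1u$. Otherwise $k_2>0$, and we set
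$$
f_1:=\frac{s_2}{k_2}u+\frac{h_2}{k_2}\mathbf 1_{[0,y^*]}+h_1\mathbf 1_{(y^*,1]}.
$$
The integral of this function is continuous in $y^*$. It equals $s_2/k_2+1-s_1<1$ at $y^*=0$ and $1/k_2\ge1$ at $y^*=1$. Choose $y^*$ so that it equals one.

In both cases $f\ge h\ge g$, using $h_2\ge k_2h_1$ in the second. Each $f(y)$ is a nonnegative combination of $h(y)$ and either $(s_1,s_2)$ or $(1/k_2,1)$. In the respective cases these vectors lie in $C(\theta)$, so $f\in\Pi(\theta)$.

Let $E=[0,t]$ with $t\ge\varepsilon$. For $z=2$, the first bound in (8) holds with equality. For $z=1$ it does too, except possibly in the second case with $t\le y^*$. There $k_2f_1=f_2$ on $E$, so the second bound holds with equality. Thus $f$ attains $\overline F(t)$ for all $t\in[\varepsilon,1)$. Reflecting $y\mapsto1-y$ gives the statement for $\underline F$. Convexity of $\Pi(\theta)$ gives the intermediate values. ∎

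## Appendix C. Proofs for Section 4: Smooth Densities

**Proof of Theorem 4.** Assume $\theta_0<1$, and let $S$ bound $|f(y)|$ over all $y$ and $f\in\mathcal F^K$. The sets $\Pi^{\mathcal F}(\theta)$ are compact, and they decrease to $\Pi^{\mathcal F}(\theta_0)$ as $\theta\downarrow\theta_0$. They therefore converge to it in Hausdorff distance. It remains to prove the Lipschitz property on $[\theta_2,1]$ for each $\theta_2>\theta_0$. Let $\theta_2\le\theta<\theta'$ and $f\in\Pi^{\mathcal F}(\theta')$.

**Supremum distance.** The correspondence is constant once $\kappa(\theta)\ge S$. We may thus restrict attention to $\kappa(\theta')\le S$, where $\kappa$ is Lipschitz. Take $e\in\Pi^{\mathcal F}(\theta_0)$ and let
$$
t:=\frac{\kappa(\theta')-\kappa(\theta)}{\kappa(\theta')-\kappa(\theta_0)}\le\frac{\kappa(\theta')-\kappa(\theta)}{\kappa(\theta_2)-\kappa(\theta_0)}.
$$
Then $(1-t)f+te$ lies in $\Pi^{\mathcal F}(\theta)$ and is within $2St$ of $f$.

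**Regular models.** Fix $\theta_1\in(\theta_0,\theta_2)$. We claim there is $\varepsilon>0$, not depending on $f$, such that some $e\in\Pi^{\mathcal F}(\theta_1)$ satisfies $|e|\ge\varepsilon|f|$ almost everywhere.

Under (a), let $u\in\mathcal F$ be bounded away from zero. Take $\hat e\in\Pi^{\mathcal F}(\theta_0)$ and $\eta:=r\alpha(\theta_1-\theta_0)$. By Lemma 2 and (1), $e:=\hat e^{\,\eta\iota}+\eta u\iota$ lies in $\Pi(\theta_1)$. With $\lambda_z:=\eta/(1-\pi_z)\in[0,1]$,
$$
e_z=(1-\lambda_z)\hat e_z+\lambda_z\Big(\pi_z\frac{g_z}{\pi_z}+(1-\pi_z)u\Big)\in\mathcal F.
$$
Since $|e|\ge\eta\inf u$ and $|f|\le S$, the claim follows.

Under (b), $|g|$ is bounded away from zero, so any $e\in\Pi^{\mathcal F}(\theta_1)$ works. Under (c), let $\hat e$ be interior to $\Pi^{\mathcal F}(\theta_1)$ relative to $\mathcal F^K$. Then $e:=(1-\varepsilon)\hat e+\varepsilon f$ works for small $\varepsilon$, uniformly in $f$ because $\mathcal F$ is bounded.

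Let $c_0:=\alpha(\theta_2-\theta_1)\varepsilon$ and $\delta:=\theta'-\theta$. By (2), $\rho_\theta(f)\le\beta\delta|f|$ and $\rho_\theta(e)\le-c_0|f|$. With $t:=\beta\delta/(\beta\delta+c_0)$, the mixture $(1-t)f+te$ lies in $\Pi^{\mathcal F}(\theta)$. It is within $2S\beta\delta/c_0$ of $f$. ∎

**Proof of Theorem 5.** The program separates across $x$, so fix $x$. We treat the maximum, since the minimum follows on replacing $\omega$ by $-\omega$. Implied constants do not depend on $M$, $N$, or $L$.

**Step 1: Preliminaries.** Let $I_m:=[\frac m{M+1},\frac{m+1}{M+1}]$, which contains $m/M$. Define the Kantorovich operator (see Lorentz 1953)
$$
T_Mf:=\sum_m\Big(\int_{I_m}f\Big)b_m.
$$
It is a contraction in $L^1$. At each $y$, $T_Mf(y)$ is an average of the cell means of $f$ with binomial$(M,y)$ weights. The binomial variance therefore gives $\sup_y|T_Mf-f|=O(M^{-1/2})$ for Lipschitz $f$. By density of Lipschitz functions, $\|T_Mf-f\|\to0$ for every $f\in L^1$.

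Let $g^M$ be the step function on these cells with $\int_{I_m}g_z^M=\pi_z\xi_{m,z}$. Since $g$ is Lipschitz, $(M+1)^{-1}\sum_mg_z(m/M)=\pi_z+O(1/M)$. Hence $\sup_y|g^M-g|=O(1/M)$ and $\|T_Mg^M-g\|=O(M^{-1/2})$.

Let $\Pi^M$ denote $\Pi(\theta)$ with $g^M$ in place of $g$. Because $C(\theta)$ is closed and convex, $T_M$ maps $\Pi^M$ into the set of functions satisfying (4).

**Step 2: Feasibility.** There are $\eta>0$ and $e'\in\Pi(\theta)$ with $e'\ge g+\eta\iota$. If $\theta=1$, take $e_z'=g_z+1-\pi_z$. Otherwise fix $e\in\Pi(\underline\theta_x)$. For a regular model, take $e'=e^{\eta\iota}+\eta\iota$, using Lemma 2 and (1). For the supremum distance, let $q_z$ be the bounded density proportional to $\min\{e_z-g_z,1\}$, and take $e'=e-\eta q+\eta\iota$ with $\eta$ small.

For large $M$ we have $e'\ge g^M$, so $\Pi^M\neq\emptyset$. This proves part 1.

**Step 3: The value is not too large.** Let $f$ satisfy (4). Each $b_m$ is unimodal and bounded by $M+1$. So each $f_z$ is bounded by $M+1$ and has variation at most $2(M+1)$. The Riemann sum therefore differs from $\int\omega^\top f$ by $O(M/L)$.

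The function $\rho_\theta(f)_+$ has variation $O(M)$. It vanishes at an endpoint of each of the $N+1$ grid intervals, so $\int\rho_\theta(f)_+=O(M/N)$. Also $\int f=\iota$ and $f\ge T_Mg^M$. By (3), $d(f,\Pi(\theta))=O(M^{-1/2}+M/N)$. Thus the value of the program exceeds $\sup_{f\in\Pi(\theta)}\int\omega^\top f$ by at most $O(M^{-1/2}+M/N+M/L)$.

**Step 4: The value is not too small.** Let $f\in\Pi(\theta)$. By Lemma 1 and Step 2, there is $f^M\in\Pi^M$ with $\|f^M-f\|=O(1/M)$, uniformly in $f$. The function $T_Mf^M$ satisfies (4), and
$$
\|T_Mf^M-f\|\le\|f^M-f\|+\|T_Mf-f\|\to0.
$$
Together with the Riemann sum bound and the conclusion of Step 3, this proves part 2.

Finally, let $\omega$ be Lipschitz. The function $b_m$ is a beta density with mean $(m+1)/(M+2)\in I_m$ and variance at most $1/(4M)$. So $|\int\omega b_m-\omega(y)|=O(M^{-1/2})$, uniformly over $m$ and $y\in I_m$. Since $\|f^M\|=K$,
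$$
\int\omega^\top(T_Mf^M-f^M)=\sum_m\int_{I_m}\Big(\int\omega b_m-\omega(y)\Big)^{\!\top}f^M(y)\,dy=O(M^{-1/2}),
$$
uniformly in $f$. The value of the program is therefore at least $\sup_{f\in\Pi(\theta)}\int\omega^\top f-O(M^{-1/2}+M/L)$. With Step 3, this proves part 3. ∎
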